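# RSPG: Sharp Tractability Thresholds of the Replay-State Policy Gradient for Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most off-policy and model-based actor-critic methods follow the replay-state policy gradient (RSPG), which averages the critic's signal over states drawn from a buffer. Recent work makes this quantity the explicit target of critic learning. We ask whether an actor can efficiently reach a stationary policy once the target is known exactly. We prove that this problem is PPAD-complete, and hence as hard as computing a Nash equilibrium. This holds for one agent with two actions, an exact model and an exact critic. We then locate the tractability thresholds of three standard remedies. Reweighting suffices when it is allowed the full range of the exact correction, and every smaller range leaves the problem PPAD-complete. For accuracy $\varepsilon$, the critical length of discounted model rollouts is $\log(1/\varepsilon)/\log(1/\gamma)$ to first order. The critical strength of actor regularization is the value of an extremal martingale problem, asymptotic to $(1-\gamma)^{-3/2}/\sqrt2$. With an entropy bonus and an unregularized critic, even tabular two-action problems become PPAD-complete once $\gamma$ exceeds $0.8335\ldots$. For continuous actions we also prove unconditional exponential query lower bounds.

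## I. Introduction

Reusing experience is the main source of sample efficiency in actor-critic learning. Off-policy methods [2]–[4] update the actor at stored states, and model-based methods such as MBPO [5] add short simulated rollouts from those states. Liang et al. [1] argue that the critic should be judged by the accuracy of this update. Their method, IADD-TR, treats the replay-state policy gradient as a statistical target and regularizes the critic to estimate it. Their aim is a reliable actor, which raises a question that comes before estimation: *if the model and critic were perfect, could the actor settle?*

Consider a car whose steering at a junction selects one of two roads. The roads look alike to the actor but reward opposite throttle settings. Through the critic, the throttle setting influences the steering update. The true gradient also carries the reverse influence, because steering changes how often each road is driven. The replay-state gradient omits it, because road frequencies come from the buffer. Influence therefore runs in one direction, and such links can be assembled into circuits.

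It is known that this update is not a true gradient and can have poor stationary points [6]–[9]. Those facts leave open whether a better optimizer or a partial correction could make it converge quickly.

In this work we prove lower bounds against all algorithms, together with matching tractability results. There are four contributions.

1. We show that the replay-state gradient can equal any smooth vector field up to scale, for all buffers of complete episodes at once (Theorem 1).
2. We determine the thresholds between polynomial time and PPAD-completeness for state reweighting and for model rollouts (Theorems 2 and 3).
3. We determine the critical regularization strength at every discount factor, and the critical discount factor for tabular two-action actors (Theorems 4 and 5).
4. We prove exponential lower bounds on calls to an exact critic, with no complexity assumption (Theorem 6).

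## II. Related Work

The replay-state update goes back to Degris et al. [2]. Imani et al. [6], Liu et al. [7] and Maei [8] give examples in which it selects poor policies. Nota and Thomas [9] show that its on-policy counterpart is not a gradient field. These are the closest earlier results. Convergence is known under full emphatic correction [10] and for tabular actors [11]. For general actors without correction, bounds retain a term measuring the distribution mismatch [12]. To our knowledge, the complexity of reaching the update's own stationary points had not been determined.

For smoothed policy updates, Perkins and Precup [13] prove convergence when the improvement step has a sufficiently small Lipschitz constant. Asadi and Littman [14] show that the Boltzmann backup can be expansive and can have several fixed points. Theorems 4 and 5 give exact constants and show that beyond them the difficulty affects every algorithm.

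PPAD [15] is the complexity class of Brouwer fixed points and Nash equilibria. Our reductions start from Rubinstein's theorem on polymatrix games [16]. Globally optimizing a restricted controller is NP-hard [17], but stationary points of the true objective can be found in time polynomial in $1/\varepsilon$; see also [18] on imperfect recall. PPAD-hardness in reinforcement learning is known for several agents [19]. Related transitions at a contraction or uniqueness threshold occur in performative prediction [20] and in spin systems [21]. Restoring a weak signal with saturating gates is a familiar device in PPAD reductions [22]. Our query bounds build on [23], [24].

## III. Background

We consider a Markov decision process (MDP) with finitely many states, rewards in $[-1,1]$ and discount $\gamma\in(0,1)$. Transition probabilities may sum to less than one, with the remainder ending the episode. A policy $\pi_\theta$ has state-transition matrix $P_\theta$ and value functions $V^\theta,Q^\theta$. We use two actor classes.

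- An **aggregated actor** has finitely many actions. Each state has a label $o(s)$, and $\pi_\theta(\cdot\mid s)=\theta(\cdot\mid o(s))$, where $\theta$ is a table of probability vectors. The actor is *tabular* if all states have distinct labels.
- A **deterministic actor** has actions in $[-1,1]^d$ and plays $a=\theta$ in every state. This is the simplest linear actor.

For a nonnegative measure $\nu$ on states, define

$$
G(s,\theta)=\nabla_{\theta'}\,\mathbb E_{a\sim\pi_{\theta'}(\cdot\mid s)}Q^\theta(s,a)\Big|_{\theta'=\theta},
\qquad
\psi^\nu(\theta)=\sum_s\nu(s)G(s,\theta).
$$

If $\mathcal D$ is the replay state distribution, then $\psi^{\mathcal D}$ is the target of [1]. In contrast, the policy gradient theorem [25], [6] gives, for $J(\theta)=\sum_s\mathcal D(s)V^\theta(s)$,

$$
\nabla J(\theta)=\psi^{m_\theta}(\theta),\qquad m_\theta=\sum_{t\ge0}\gamma^t\,\mathcal DP_\theta^t. \tag{1}
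$$

An aggregated actor may also be penalized by $\alpha\,\mathcal R(\theta)$, where

$$
\mathcal R(\theta)=\sum_o\mathcal D(o)\,\mathrm{KL}\big(\theta(\cdot\mid o)\,\|\,\pi_0(\cdot\mid o)\big)
$$

and $\pi_0$ is a positive reference policy. A uniform reference gives the entropy bonus. Unless stated otherwise, $\alpha=0$. We call $\theta$ **$\varepsilon$-stationary for $\nu$** if

$$
\operatorname{gap}^\nu(\theta):=\max_{\theta'}\Big\{\langle\psi^\nu(\theta),\theta'-\theta\rangle-\alpha\big[\mathcal R(\theta')-\mathcal R(\theta)\big]\Big\}\le\varepsilon .
$$

For an aggregated actor, the gap is the largest possible decrease of the actor loss with the exact critic held fixed. When $\alpha>0$, the Gibbs variational formula gives

$$
\operatorname{gap}^{\mathcal D}(\theta)=\alpha\sum_o\mathcal D(o)\,\mathrm{KL}\big(\theta(\cdot\mid o)\,\|\,\theta^+(\cdot\mid o)\big), \tag{2}
$$

where $\theta^+(a\mid o)\propto\pi_0(a\mid o)\exp\big(\mathbb E_{\mathcal D}[Q^\theta(s,a)\mid o(s)=o]/\alpha\big)$.

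In Theorems 2–5 the actor is aggregated. The input lists the MDP, the labels, a positive $\mathcal D$ and any reference policy, all with rational entries. The solver can therefore compute the critic exactly. The accuracy $1/\varepsilon$ is given in unary. The discount and the other parameters fixed in each theorem are rational constants.

## IV. Methodology

We first show that the replay-state gradient has no special structure, and then examine the three remedies. Proofs are in the appendices.

### A. Characterizing the Replay-State Gradient

**Theorem 1. (Universality.)** *Fix $\gamma$, $n\ge1$ and $H\ge0$. There are episodic dynamics with $O(n(H+1))$ states and a deterministic actor of dimension $n$ such that every smooth $g:[-1,1]^n\to[-1,1]^n$ admits a reward function for which*

$$
\psi^\nu(\theta)=\frac{\gamma^{H+1}(1-\gamma)}{n(2H+5)}\;g(\theta). \tag{3}
$$

*This identity holds for every $\theta$ and every $\nu$ of the following form.*

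- *A1 (Buffer): $\mathcal D$ is the normalized expected visit count of complete episodes under arbitrary behavior policies, which may include $\pi_\theta$.*
- *A2 (Rollouts): $\nu=\mathcal D+\sum_{t=1}^H\omega_t\,\mathcal DP_\theta^t$ with arbitrary $\omega_t\ge0$.*

The actor's flow can thus contain any smooth limit cycle or chaotic attractor. Refreshing the buffer changes nothing, even if the buffer is fully on-policy.

### B. Addressing Replay Bias by Reweighting

By (1), the exact correction gives state $s$ the weight $m_\theta(s)/\mathcal D(s)$. We say that the **mismatch is at most $K$** if, for every $\theta$, the largest of these weights is at most $K$ times the smallest.

Practical methods clip or temper their weights to control variance. To cover all such rules, define **$\kappa$-corrected stationarity** as the problem of finding a policy $\theta$ and *any* weights $w(s)\in[1,\kappa]$ such that $\theta$ is $\varepsilon$-stationary for $w\mathcal D$. The case $\kappa=1$ is the target of [1].

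**Theorem 2. (Reweighting threshold.)** *Fix $\gamma\in(0,1)$, $K>1$ and $\kappa\ge1$. On instances with mismatch at most $K$, $\kappa$-corrected stationarity is*

1. *solvable in polynomial time if $\kappa\ge K$;*
2. *PPAD-complete if $\kappa<K$, even with two actions and episodes of at most two steps.*

Part 1 is ordinary gradient ascent. Part 2 says that an arbitrarily small mismatch creates the full difficulty, and that an arbitrarily small shortfall in the correction preserves it. In the proof, partial correction sends back along each link slightly less influence than the link carries forward. A chain of logarithmic length turns this margin into control of an arbitrary game.

### C. Addressing Replay Bias by Model Rollouts

A perfect model can generate the first terms of (1).

**Theorem 3. (Rollout threshold.)** *Fix $\gamma\in(0,1)$ and $b\ge0$. Let*

$$
H=\Big\lfloor b\,\frac{\log(1/\varepsilon)}{\log(1/\gamma)}\Big\rfloor,\qquad \nu_\theta=\sum_{t=0}^H\gamma^t\,\mathcal DP_\theta^t .
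$$

*Finding a $\theta$ that is $\varepsilon$-stationary for $\nu_\theta$ is*

1. *solvable in polynomial time if $b>1$, for all $\varepsilon$ below a constant $\varepsilon_0(\gamma,b)$;*
2. *PPAD-complete if $b<1$, even with two actions.*

Shorter rollouts stay hard under any other choice of the weights $\omega_t$ in A2.

### D. Addressing Replay Bias by Actor Regularization

A strong penalty makes the actor insensitive to the critic. To determine how strong it must be, define

$$
\alpha_c(\gamma)=\sup\ \sum_{t\ge1}\gamma^t\,\mathbb E|S_t| . \tag{4}
$$

The supremum is over martingales with $S_0=0$ whose increments each lie, given the past, in an interval of length $2$.

**Theorem 4. (Regularization threshold.)** *Fix $\gamma\in(0,1)$ and $\alpha>0$, and take $\nu=\mathcal D$ with no restriction on the mismatch.*

1. *If $\alpha>\alpha_c(\gamma)$, the stationary policy is unique. The iteration $\theta\leftarrow\theta^+$ reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps.*
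2. *If $\alpha<\alpha_c(\gamma)$, finding an $\varepsilon$-stationary policy is PPAD-complete. This holds with two actions, and also with a uniform reference on a constant number of actions.*
3. *If $\mu>0$ solves $\gamma\mu^2e^{2\mu}=2(1-\gamma)$, then*

$$
\frac{\gamma}{(1-\gamma)\sqrt{1-\gamma^2}}\le\alpha_c(\gamma)\le\frac1{\mu(1-\gamma)} .
$$

*In particular, $\alpha_c(\gamma)\sim(1-\gamma)^{-3/2}/\sqrt2$ as $\gamma\to1$. The hardness in part 2 also holds for the soft critic of [4], which includes future penalties.*

So far the hard instances share parameters between states. If the actor has an entropy bonus and the critic is the ordinary $Q^\theta$, even that is unnecessary. Let $u_*=1.1996\ldots$ be the positive root of $u\tanh u=1$.

**Theorem 5. (Tabular threshold.)** *Consider tabular actors with two actions, a uniform reference and a fixed $\alpha\in(0,0.8]$. Finding an $\varepsilon$-stationary policy is*

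1. *solvable in polynomial time if $\gamma<1/u_*=0.8335\ldots$;*
2. *PPAD-complete if $\gamma>1/u_*$.*

Here exact stationarity is a separate condition at each state, so reweighting states does not change the stationary policies.

### E. Removing the Complexity Assumption

For deterministic actors, consider an oracle that returns the reward, the transition probabilities and the exact critic at any $(s,a,\theta)$, together with all their derivatives. Call a family of instances *regular* if it has polynomially many states and its rewards and transition probabilities are smooth, with first and second derivatives bounded by a polynomial in $d$.

**Theorem 6. (Query complexity.)** *Fix $\gamma$, $K>1$ and $\kappa\ge1$, and consider randomized algorithms with success probability at least $2/3$.*

1. *On regular families with mismatch at most $K\le\kappa$, $\kappa$-corrected stationarity takes $\operatorname{poly}(d,1/\varepsilon)$ queries.*
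2. *If $\kappa<K$, some regular family with mismatch at most $K$ requires $2^{\Omega(d/\log d)}$ queries at accuracy $1/\operatorname{poly}(d)$.*
3. *On the dynamics of Theorem 1, with rewards obeying the same derivative bounds, accuracy $\gamma^H/\operatorname{poly}(d,H)$ requires $2^{\Omega(d)}$ queries under any scheme satisfying A1 and A2.*

## V. Implications

We report no experiments. Instead, we evaluate the thresholds at the customary discount $\gamma=0.99$.

**Q1. Can a better critic guarantee efficient convergence?** Not in the worst case. Every lower bound above already grants the exact critic.

**Q2. Do practical rollouts reach the tractable regime?** The critical length grows by about 229 steps per decimal digit of accuracy. The schedules in [1] use at most 25 steps.

**Q3. Does a practical entropy bonus reach it?** Theorem 4 gives $701<\alpha_c(0.99)<798$ for rewards in $[-1,1]$, far above usual temperatures. A soft critic removes the tabular obstruction of Theorem 5, because the soft Bellman operator is a contraction. It does not remove the obstruction of Theorem 4.

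## VI. Conclusion

Making the replay-state policy gradient vanish is a general fixed-point problem, however well the gradient is estimated. We found where reweighting, model rollouts and actor regularization each restore tractability. The results are worst-case statements about stationarity, and they do not prevent an actor that keeps moving from earning high returns. For the soft critic with shared parameters we proved only hardness below $\alpha_c$, and its exact threshold remains open.

## Appendix A: Common Ingredients

**The source problem.** Given $g:[-1,1]^n\to[-1,1]^n$, call $x\in[-1,1]^n$ a *$\tau$-solution* if, for every $i$,

$$
g_i(x)\ge\tau\ \Rightarrow\ x_i\ge1-\tau,\qquad g_i(x)\le-\tau\ \Rightarrow\ x_i\le-1+\tau .
$$

**Lemma 1.** *For some rational constant $\tau\in(0,1)$, finding a $\tau$-solution is PPAD-hard when $g_i=\frac13\sum_{k=1}^3g_{ik}$ and each $g_{ik}$ is an affine function of one coordinate with values in $[-1,1]$.*

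*Proof.* Rubinstein [16] proves that, for a constant $\epsilon_1>0$, finding an $\epsilon_1$-Nash equilibrium is PPAD-hard in polymatrix games of degree three with two actions per player and edge payoffs in $[0,1]$.

Name the actions $\pm1$ and let $x_i$ be player $i$'s mean action. Let $g_{ik}$ be that player's gain on the $k$th edge from playing $+1$ instead of $-1$, with $g_{ik}=0$ for a missing edge. Given a $\tau$-solution, round $x_i$ to $\operatorname{sign}g_i(x)$ whenever $|g_i(x)|\ge\tau$. Each $g_i$ changes by at most $\tau$. The rounded players then play best responses, and the others have regret at most $6\tau$. Take $\tau\le\epsilon_1/6$. ∎

We extend these affine functions to $\mathbb R^n$ when needed.

**Conventions.** For actions $\pm1$ we identify $\theta(\cdot\mid j)$ with its mean $\theta_j$. For these actors and for deterministic actors, the gap at $\alpha=0$ is $\sum_j(|\psi_j|-\psi_j\theta_j)$. Hence

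$$
\psi_j>0\ \Rightarrow\ 1-\theta_j\le\operatorname{gap}/\psi_j, \tag{5}
$$

and symmetrically for $\psi_j<0$.

Appendices B and C use *readout states* $R_{ik}^\sigma$, where $\sigma=\pm1$. Such a state carries the label of the coordinate on which $g_{ik}$ depends, pays $\sigma g_{ik}(a)$ and ends the episode. If $x$ is the block of $\theta$ on which $g$ is evaluated, then

$$
V^\theta(R^\sigma_{ik})=\sigma g_{ik}(x),\qquad G(R^\sigma_{ik},\theta)=\sigma\nabla_\theta\, g_{ik}(x). \tag{6}
$$

Both constructions also have a *continuous version* with a deterministic actor and any smooth $g$. We put $g_{ik}=g_i$ and let readouts pay $\sigma g_i$ evaluated at the corresponding block of the action. Every other state with label $j$ has its reward and transition averaged over a random sign with mean $a_j$. Equation (6) and all gradient formulas below are unchanged.

**Ascent on $J$.** We use the standard conservative step [26]. For an aggregated actor, $J=\mathcal D(I-\gamma P_\theta)^{-1}r_\theta$, where $P_\theta$ and the mean reward $r_\theta$ are affine in $\theta$. Along any segment $(1-t)\theta+t\theta'$, the second derivative of $J$ is bounded in absolute value by $C=8/(1-\gamma)^3$.

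If $\operatorname{gap}^{m_\theta}(\theta)>\varepsilon$, move the fraction $\varepsilon/C$ toward a maximizing vertex. By (1), this raises $J$ by at least $\varepsilon^2/(2C)$. Since $J$ is bounded, $O(C/\varepsilon^2)$ steps give

$$
\operatorname{gap}^{m_\theta}(\theta)\le\varepsilon . \tag{7}
$$

The iterates have polynomial bit length. For regular families of deterministic actors, the same argument applies with $C=\operatorname{poly}(d)$.

**Membership in PPAD.** Finding a point moved by at most $\varepsilon'$ under a polynomial-time computable Lipschitz self-map of a polytope is in PPAD, even when $\varepsilon'$ and the Lipschitz constant are given in binary [15], [27].

For $\alpha=0$, apply this to $\theta\mapsto\operatorname{Proj}(\theta+\psi(\theta))$, where $\psi$ is $\psi^{\mathcal D}$ in Theorem 2 and $\psi^{\nu_\theta}$ in Theorem 3. The projection inequality bounds the gap by $\varepsilon'(\|\psi\|+\text{diameter})$. For $\alpha>0$, apply it to $\theta\mapsto\theta^+$, and use (2) with $\mathrm{KL}(p\|q)\le\|p-q\|_2^2/\min_a q_a$. All the problems in Theorems 2–5 therefore lie in PPAD.

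**Amplification.** Below, $\varphi^L$ denotes the $L$-fold iterate of $\varphi$.

**Lemma 2.** *Let $f$ be real-analytic and not affine. Suppose $f'$ attains its global maximum at $y_*$, with $f'(y_*)>1$.*

1. *For every $\bar y$ close enough to $y_*$, there are a rational $\lambda\in(0,1)$ and $B>0$ such that the odd function*
$$\varphi(y)=\tfrac\lambda2\,[f(\bar y+y)-f(\bar y-y)]$$
*increases on $[-B,B]$, fixes $B$, and satisfies $\varphi^L(y)\to B$ for all $y\in(0,B]$.*
2. *Let $c>0$, and let $T$ be odd, continuous and increasing, with $1-\tau/2<T(B)<1$. There are $L$ and $\eta>0$, independent of $n$ and $g$, such that $x\in\mathbb R^n$ is a $\tau$-solution whenever*

$$
|c\,g_i(x)|\le B,\qquad\big|x_i-T\big(\varphi^L(c\,g_i(x))\big)\big|\le\eta\qquad\text{for all }i. \tag{8}
$$

*Proof.* Put $h(y)=\frac12[f(\bar y+y)-f(\bar y-y)]$. When $\bar y=y_*$, we have $h'\le h'(0)$, with equality only at isolated points. Hence, for a small $y_1>0$,

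$$
h'(0)>1,\qquad h'>0\text{ on }[0,y_1],\qquad h(y_1)<h'(0)y_1 .
$$

These strict inequalities persist for $\bar y$ near $y_*$. Choose a rational $\lambda$ strictly between $1/h'(0)$ and $\min\{1,y_1/h(y_1)\}$. Then $\varphi'(0)>1$ and $\varphi(y_1)<y_1$, so $\varphi$ has a smallest positive fixed point $B<y_1$. On $(0,B)$ we have $y<\varphi(y)<B$, which proves part 1.

For part 2, choose $L$ with $T(\varphi^L(\min\{c\tau,B\}))>1-\tau/2$, and take $\eta=1-T(B)<\tau/2$. Then (8) gives $|x_i|\le1$. If $g_i(x)\ge\tau$, monotonicity gives $x_i\ge1-\tau$. The negative case is symmetric. ∎

## Appendix B: Proof of Theorem 1

An episode starts at a uniformly chosen state $u_i$, $i\le n$, with label $i$. After action $a$, it passes through $H$ waiting states that remember $(i,a)$. It then draws $k\in\{1,2,3\}$ uniformly and flips a fair coin. On heads it enters $R_{ik}^a$. On tails it passes through one more waiting state and enters $R_{ik}^{-a}$. Actions have no effect at waiting states, only readouts pay rewards, and $x=\theta$.

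Thus $G=0$ at waiting states, and

$$
G(u_i,\theta)=\tfrac12(\gamma^{H+1}-\gamma^{H+2})\,g_i(\theta)\,e_i .
$$

Under any behavior policy the expected episode length is $H+5/2$, and each readout is visited with probability $1/(6n)$. Therefore $\mathcal D(u_i)=1/(n(H+5/2))$ and $\mathcal D(R_{ik}^+)=\mathcal D(R_{ik}^-)$.

Let $1\le t\le H$. The measure $\mathcal DP_\theta^t$ has no mass at the $u_i$. Only waiting states can reach a readout in exactly $t$ steps, and every readout visit is preceded $t$ steps earlier by a waiting state. Transitions from waiting states do not depend on the policy, so $(\mathcal DP_\theta^t)(R_{ik}^\sigma)=\mathcal D(R_{ik}^\sigma)$.

Opposite readouts consequently have equal $\nu$-mass, and their gradients cancel by (6). Only the states $u_i$ contribute, which gives (3). The continuous version is the stated theorem. ∎

## Appendix C: Proof of Theorem 2

**Tractability.** Find $\theta$ satisfying (7). Let $w$ be $m_\theta/\mathcal D$ divided by its minimum. That minimum is at least one, because $m_\theta\ge\mathcal D$. Hence $w\in[1,K]$ and $\operatorname{gap}^{w\mathcal D}(\theta)\le\varepsilon$.

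**Construction.** Take $g$ from Lemma 1. Let $\Lambda\ge1$ bound all $|\partial_jg_{ik}|$; here $\Lambda=1$. Put $q=(\kappa-1)/(K-1)<1$, and choose a rational $\beta>1$ with $\Delta:=1-q\beta>0$. Let $L\ge1$ be minimal with $\beta^L\ge n\Lambda/\tau$.

The labels are $(i,\ell)$ for $i\le n$ and $0\le\ell\le L$, and we set $x_i=\theta_{i,L}$. The states are as follows, with $\sigma=\pm1$.

| State | Label | Effect of action $a$ | Replay mass |
|---|---|---|---|
| $u_{i,0}$ | $(i,0)$ | pays $0$, moves to $R^a_{ik}$ with $k$ uniform | $1/\tau$ |
| $u_{i,\ell}$, $\ell\ge1$ | $(i,\ell)$ | pays $0$, moves to $v^a_{i,\ell-1}$ | $\beta^\ell$ |
| $v^\sigma_{i,\ell}$, $\ell<L$ | $(i,\ell)$ | pays $\sigma a$, ends | $\gamma\beta^{\ell+1}/(K-1)$ |
| $R^\sigma_{ik}$ | as in Appendix A | readout | $\gamma/(3\tau(K-1))$ |

Divide the masses by their sum $Z=\operatorname{poly}(n,\Lambda)$ to obtain $\mathcal D$.

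At each $u$-state, $m_\theta/\mathcal D=1$. At every other state, $m_\theta/\mathcal D=1+(K-1)p$, where $p$ is the probability that its unique predecessor plays $\sigma$. The mismatch is therefore at most $K$.

**The corrected field.** Let $w\in[1,\kappa]$ be arbitrary, and write $\psi=\psi^{w\mathcal D}(\theta)$. Define $I_{i,0}=g_i(x)/\tau$, and $I_{i,\ell}=\theta_{i,\ell-1}$ for $\ell\ge1$. Since $V^\theta(v_{i,\ell}^\sigma)=\sigma\theta_{i,\ell}$,

$$
Z\psi_{i,\ell}=\gamma\beta^\ell\,w(u_{i,\ell})\,I_{i,\ell}+E_{i,\ell},
$$

where $E_{i,\ell}$ is the contribution of the episode-ending states.

For $\ell<L$, the states $v_{i,\ell}^\pm$ have gradients $\pm e_{i,\ell}$, and their weights differ by at most $\kappa-1$. Thus $|E_{i,\ell}|\le\gamma q\beta^{\ell+1}$. For $\ell=L$, summing (6) over the $3n$ readout pairs gives $|E_{i,L}|\le\gamma qn\Lambda/\tau\le\gamma q\beta^L$. In both cases,

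$$
|E_{i,\ell}|\le\gamma\beta^\ell(1-\Delta). \tag{9}
$$

**Decoding.** Put $\tau'=\min\{\tau,\Delta/2\}$, and suppose the gap is at most $\varepsilon=\gamma\Delta\tau'/(2Z)$. If $I_{i,\ell}\ge1-\tau'$, then $w\ge1$ and (9) give $Z\psi_{i,\ell}\ge\gamma\Delta/2$. By (5), $\theta_{i,\ell}\ge1-\tau'$.

Now let $g_i(x)\ge\tau$. Then $I_{i,0}\ge1$, and induction on $\ell$ gives $x_i\ge1-\tau$. The negative case is symmetric, so $x$ is a $\tau$-solution. The instance and $1/\varepsilon$ have polynomial size. ∎

## Appendix D: Proof of Theorem 3

The measure $m_\theta-\nu_\theta$ has mass at most $\gamma^{H+1}/(1-\gamma)$. Also, $|\langle G(s,\theta),\theta'-\theta\rangle|\le2/(1-\gamma)$. Since $\gamma^{H+1}\le\varepsilon^b$, the two gaps differ by at most $2\varepsilon^b/(1-\gamma)^2$. For $b>1$ and small $\varepsilon$, this is at most $\varepsilon/2$. Applying (7) at accuracy $\varepsilon/2$ proves part 1.

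For $b<1$, use the two-action construction of Appendix B, with $g$ from Lemma 1 and the uniform behavior policy. By (3) and (5), an $\varepsilon$-stationary policy is a $\tau$-solution provided that

$$
\varepsilon\le\frac{\tau^2\gamma^{H+1}(1-\gamma)}{n(2H+5)}. \tag{10}
$$

Take $\varepsilon=n^{-C}$ for an integer $C>1/(1-b)$. Then $H=O(\log n)$ and $\gamma^H\ge\varepsilon^b$, so (10) holds for all large $n$. ∎

## Appendix E: Proof of Theorem 4

**Step 1: Contraction.** Write $\theta_z(a\mid o)\propto\pi_0(a\mid o)e^{z(o,a)}$. The update $\theta\mapsto\theta^+$ corresponds to

$$
(\mathcal Tz)(o,a)=\mathbb E_{\mathcal D}[Q^{\theta_z}(s,a)\mid o]/\alpha .
$$

Identify logits that differ by a constant at each label, and use the norm $\|z\|=\frac12\max_{o,a,a'}|z(o,a)-z(o,a')|$.

Fix a direction $v$ with $\|v\|\le1$. Along a trajectory started at $(s_0,a_0)=(s,a)$, put

$$
S_t=\sum_{k=1}^t\Big[v(o(s_k),a_k)-\mathbb E_{a'\sim\theta_z(\cdot\mid o(s_k))}v(o(s_k),a')\Big],
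$$

with zero increments and rewards after termination. Given the history through $s_k$, the $k$th increment has mean zero and lies in an interval of length $2$. The likelihood-ratio formula gives

$$
|\partial_vQ^{\theta_z}(s,a)|=\Big|\sum_{t\ge1}\gamma^t\,\mathbb E[r_tS_t]\Big|\le\alpha_c .
$$

Hence $\mathcal T$ is $(\alpha_c/\alpha)$-Lipschitz. By (2), the gap at $\theta_z$ is at most $2\alpha\|z-\mathcal Tz\|$. Banach's fixed-point theorem proves part 1.

**Step 2: Finite trees approach $\alpha_c$.** Let $\xi_p$ be a random sign, equal to $+1$ with probability $p$, minus its mean. Define $U_0=0$ and

$$
U_{N+1}(x)=\gamma\max_{p\in[0,1]}\mathbb E\big[\,|x+\xi_p|+U_N(x+\xi_p)\big].
$$

Each $U_N$ is convex. Among mean-zero variables in a given interval of length $2$, the expectation of a convex function is largest for the law on the endpoints, and that law is some $\xi_p$. Backward induction shows that $U_N(0)$ is the maximum of the first $N$ terms of (4). It is attained by a binary tree with a coin of bias $p_v$ at each vertex $v$.

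Since $\mathbb E|S_t|\le\sqrt t$, we have $U_N(0)\to\alpha_c$. So if $\alpha<\alpha_c$, continuity in the biases gives a finite tree with rational $p_v\in(0,1)$ and

$$
\sum_{t\le N}\gamma^t\,\mathbb E|S_t|>\alpha .
$$

**Step 3: The tree is an amplifier.** Attach the fixed reward $\rho_t=\operatorname{sign}S_t$ to each edge at depth $t$. Let $\mathbb E_y$ denote expectation when every coin has its logit increased by $y$, and put

$$
f(y)=\frac2\alpha\sum_{t=1}^N\gamma^t\,\mathbb E_y[\rho_t].
$$

The score of the first $t$ coins at $y=0$ is $S_t/2$, so $f'(0)=\alpha^{-1}\sum_{t\le N}\gamma^t\,\mathbb E|S_t|>1$.

The function $f$ is a polynomial in shifted logistic functions. It is therefore analytic and bounded, and $f'$ vanishes at infinity. Lemma 2 applies. Choose $\bar y$ with $e^{\bar y}$ rational, and obtain $\lambda,B,\varphi$.

Form two trees. The first is the original tree with all logits increased by $\bar y$. The second is obtained from the first by exchanging the names of the two actions and negating the rewards. Under a further logit shift $y$, their discounted rewards multiplied by $2/\alpha$ are $f(\bar y+y)$ and $-f(\bar y-y)$. Let $\mathcal P$ be the finite set containing their biases and $1/2$.

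**Step 4: The MDP.** Take $g$ from Lemma 1. The labels are $(i,\ell,p)$ with $i\le n$, $0\le\ell\le L$ and $p\in\mathcal P$. At such a label the reference policy plays $+1$ with probability $p$.

Choose a rational $B'<1$ slightly above $\tanh(B/2)$, so that $T(y)=\tanh(y/2)/B'$ meets the condition of Lemma 2. Put $x_i=\theta_{i,L,1/2}/B'$.

Each label has one distinguished state, its *driver*, which pays no reward. Write $A=[Q^\theta(\cdot,+1)-Q^\theta(\cdot,-1)]/\alpha$ for its scaled advantage.

- For $\ell\ge1$, action $a$ leads to the root of each tree with probability $\lambda/2$, and otherwise ends the episode. It enters a copy of the tree whose rewards are multiplied by $a$. A vertex of bias $p'$ has label $(i,\ell-1,p')$. If all these labels have logit shift $y$ from their references, then $A=\varphi(y)$.
- For $\ell=0$, action $a$ leads with probability $c_0$ to a state $(i,k,a)$ with $k\in\{1,2,3\}$ uniform, and otherwise ends the episode. If $g_{ik}$ depends on coordinate $j$, this state has label $(j,L,1/2)$. Under action $a'$ it pays $aB'g_{ik}(a'/B')\in[-1,1]$ and ends the episode. Thus $A=c\,g_i(x)$, with $c=2c_0\gamma B'/\alpha$.

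Every policy has $|B'g_i(x)|\le1$, so a small rational $c_0$ ensures $|c\,g_i(x)|\le B$. Now fix $L$ and $\eta$ by Lemma 2. The MDP has $O(n)$ states and $\Theta(n)$ labels. Let $\mathcal D$ spread mass $1-\zeta/n$ uniformly over the drivers and the rest uniformly over the other states. Put $\varepsilon=\zeta^2/n$.

**Step 5: Decoding.** Constants in $O(\cdot)$ are independent of $n$ and $\zeta$. At each label, the replay-averaged scaled advantage is within $O(\zeta)$ of the driver's. By (2) and Pinsker's inequality, an $\varepsilon$-stationary policy plays $+1$ at $(i,\ell,p)$ with probability

$$
\operatorname{expit}(\operatorname{logit}p+A)+O(\zeta).
$$

For $\ell\ge1$, $A$ is a fixed polynomial in the probabilities at layer $\ell-1$. Induction over the constantly many layers shows that this probability equals

$$
\operatorname{expit}\big(\operatorname{logit}p+\varphi^\ell(c\,g_i(x))\big)+O(\zeta).
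$$

At $\ell=L$ and $p=1/2$, this gives $x_i=T(\varphi^L(c\,g_i(x)))+O(\zeta)$. For a small constant $\zeta$, (8) holds and $x$ is a $\tau$-solution.

To obtain a uniform reference, let $M$ be a common denominator of $\mathcal P$. At a label of bias $p$, use $pM$ copies of action $+1$ and $(1-p)M$ copies of action $-1$. Merging copies cannot increase the divergence in (2), so the same decoding applies.

For the soft critic, the two actions of a driver induce the same law of future labels. Future penalties therefore cancel in $A$. All other advantages remain bounded, so their contribution is still $O(\zeta)$. This proves part 2 and the soft-critic claim.

**Step 6: Bounds on $\alpha_c$.** For simple random walk,

$$
\mathbb E|S_t|=\sum_{k<t}\Pr(S_k=0),\qquad\sum_{k\ge0}\gamma^k\Pr(S_k=0)=(1-\gamma^2)^{-1/2}.
$$

These identities give the lower bound.

For the upper bound, let $W(x)=|x|+e^{-\mu|x|}/\mu$. This function is $C^2$, with $W''(x)=\mu e^{-\mu|x|}$. An admissible increment $\xi$ has mean zero, variance at most one and $|\xi|\le2$. Taylor's formula and the choice of $\mu$ give

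$$
\gamma\,\mathbb EW(x+\xi)\le\gamma W(x)+\tfrac12\gamma\mu e^{2\mu}e^{-\mu|x|}=W(x)-(1-\gamma)|x| .
$$

Telescoping yields $(1-\gamma)\sum_t\gamma^t\,\mathbb E|S_t|\le W(0)=1/\mu$. Since $\mu\sim\sqrt{2(1-\gamma)}$, the two bounds agree asymptotically. ∎

## Appendix F: Proof of Theorem 5

Let $\Phi(u)=u\tanh u$. Then $\Phi''(u)=2\operatorname{sech}^2(u)\,(1-u\tanh u)$, and hence $\max|\Phi'|=\Phi'(u_*)=u_*$.

At a state with action values $Q_\pm$, put $u=(Q_+-Q_-)/(2\alpha)$. A policy with mean action $\theta_s$ has value

$$
\tfrac12(Q_++Q_-)+\alpha u\,\theta_s, \tag{11}
$$

and stationarity means $\theta_s=\tanh u$.

**Tractability.** Substitute $\theta_s=\tanh u$ in (11). The resulting function of $(Q_+,Q_-)$ has partial derivatives $(1\pm\Phi'(u))/2$. Their absolute values sum to $\max\{1,|\Phi'(u)|\}\le u_*$. Value iteration with this backup is therefore a contraction when $\gamma u_*<1$.

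Its fixed point satisfies the Bellman equation of the associated policy, so that policy is stationary. The policy and its critic are Lipschitz functions of the value iterate. Hence $O(\log(1/\varepsilon))$ iterations suffice.

**Construction.** Suppose $\gamma u_*>1$. Apply Lemma 2 to $f(y)=\Phi(\gamma y)$, with a rational $\bar y$ such that $\bar u=\gamma\bar y<1.25$. Choose a rational $B'$ slightly above $B$, and let $T(y)=y/B'$. Write the map from Lemma 1 as $g_i(x)=g_i(0)+\sum_jM_{ij}x_j$, where $|g_i(0)|+\sum_j|M_{ij}|\le1$.

The states are $(i,\ell,\sigma)$ with $i\le n$, $0\le\ell\le L$ and $\sigma=\pm1$. The distribution $\mathcal D$ is uniform. Any transition probability not assigned below ends the episode.

- For $\ell\ge1$, action $a$ pays $a\alpha\bar u\in[-1,1]$ and moves to $(i,\ell-1,\sigma a)$ with probability $\lambda$.
- For $\ell=0$, both actions pay $\sigma\alpha c\,g_i(0)/\lambda$. They move to $(j,L,\sigma\operatorname{sign}M_{ij})$ with probability $c|M_{ij}|/(\gamma B')$.

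For a policy $\theta$, define

$$
Y_{i,\ell}=\frac\lambda{2\alpha}\big[V^\theta(i,\ell,+)-V^\theta(i,\ell,-)\big],\qquad x_i=Y_{i,L}/B' .
$$

Values are bounded by $1/(1-\gamma)$, independently of $c$ and $L$. A small rational $c>0$ therefore makes the rewards and probabilities valid and ensures $|c\,g_i(x)|\le B$. Fix $L$ and $\eta$ by Lemma 2.

**Decoding.** The Bellman equation at layer $0$ gives $Y_{i,0}=c\,g_i(x)$.

For $\ell\ge1$, the two states $(i,\ell,\pm)$ have the same average action value, and at $(i,\ell,\sigma)$ we have $u=\bar u+\sigma\gamma Y_{i,\ell-1}$. If the gap is at most $\zeta^2/n$, then (2) and Pinsker's inequality give $\theta_s=\tanh u+O(\zeta)$ at every state. By (11),

$$
Y_{i,\ell}=\tfrac\lambda2\big[\Phi(\bar u+\gamma Y_{i,\ell-1})-\Phi(\bar u-\gamma Y_{i,\ell-1})\big]+O(\zeta)=\varphi(Y_{i,\ell-1})+O(\zeta).
$$

The map $\varphi$ is Lipschitz and $L$ is constant, so (8) holds for a small constant $\zeta$. The vector $x$, computable by exact policy evaluation, is a $\tau$-solution. ∎

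## Appendix G: Proof of Theorem 6

Part 1 follows from (7) and the choice of weights in Appendix C.

For the lower bounds we use Babichenko's randomized extension [24] of [23], rescaled to $[-1,1]^n$. It provides constants $C_0,\epsilon_2>0$ with the following property. Given a value oracle for a self-map $F$ of the cube that is $C_0$-Lipschitz in the maximum norm, finding $x$ with $\|F(x)-x\|_\infty\le\epsilon_2$ with probability $2/3$ requires $2^{\Omega(n)}$ queries. In this appendix, $\tau=\epsilon_2/3$.

**Local smoothing.** Extend $F$ to $\mathbb R^n$ by clipping its argument. Take the Freudenthal triangulation of a grid with constant spacing $\delta\le\tau/C_0$. Its hat functions $h_v$ sum to one and are $(2/\delta)$-Lipschitz. At most $n+1$ of them are positive at any point.

Convolve $h_v$ with a smooth product kernel of radius $\delta/(16(n+1))$ to obtain $\tilde h_v$. Then $(n+1)|\tilde h_v-h_v|\le1/8$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $1/4$ and equals one above $1/2$. Put

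$$
\chi_v=\chi\big((n+1)\tilde h_v\big),\qquad\tilde F=\frac{\sum_v\chi_vF(v)}{\sum_v\chi_v}.
$$

If $h_v(x)=0$, then $\chi_v$ vanishes near $x$. Some vertex has $h_v(x)\ge1/(n+1)$, so the denominator is at least one. Consequently:

- $\tilde F$ is smooth, with first and second derivatives bounded by $\operatorname{poly}(n)$;
- $\|\tilde F-F\|_\infty\le\tau$;
- the value and all derivatives of $\tilde F$ at a point are determined by $n+1$ queries to $F$.

**Reduction.** Let $g(x)=(\tilde F(x)-x)/2$, and let $x$ be a $\tau$-solution. If $g_i(x)\ge\tau$, then $x_i\ge1-\tau$, which forces $g_i(x)\le\tau/2$, a contradiction. The negative case is the same. Hence $\|g(x)\|_\infty<\tau$, and so $\|F(x)-x\|_\infty\le3\tau=\epsilon_2$.

Use this $g$ in the continuous version of Appendix C. There $\Lambda=\operatorname{poly}(n)$, so $d=n(L+1)=O(n\log n)$ and $1/\varepsilon=\operatorname{poly}(n)$. An oracle answer at $(s,a,\theta)$ depends only on the values and derivatives of $g$ at two points, namely the relevant blocks of $a$ and $\theta$. It can therefore be simulated with $2(n+1)$ queries to $F$. This proves part 2.

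For part 3, use the same $g$ in Appendix B, with $d=n$ and the accuracy in (10). ∎
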